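# ASYMPTOTICALLY OPTIMAL IMPLICIT AND EXPLICIT ALGORITHMS FOR MINIMUM-NORM FIXED POINTS OF PSEUDOCONTRACTIONS UNDER HÖLDER ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the minimum-norm fixed point of a continuous pseudocontraction in an infinite-dimensional Hilbert space can be approximated in norm when the mapping satisfies a Hölder error bound. An implicit algorithm of Halpern type has the asymptotically smallest worst-case error, leading constant included, among all deterministic algorithms with the same sum of stepsizes. For strict pseudocontractions, an explicit algorithm is optimal in the same sense among deterministic algorithms with the same number of evaluations. This second result requires a nondegeneracy condition on the constants of the error bound and, if the bound is linear, that the mapping be defined on the whole space.

*2020 Mathematics Subject Classification*: 47H05, 47H10, 47J25, 65Y20.

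*Key words and phrases*: Minimum-norm fixed point, Pseudocontraction, Halpern iteration, Error bound, Rate of convergence, Lower bound, Sharp constant.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The classical way of approximating a fixed point of a nonexpansive mapping $S:C\to C$ in norm is the iteration of Halpern [1],

$$u_n=\alpha_n v+(1-\alpha_n)Su_{n-1}. \tag{1.1}$$

Under conditions on $(\alpha_n)$ due to Wittmann [2], it converges strongly to the fixed point nearest to $v$. For $v=0$ this is the minimum-norm fixed point.

Yao, Colao, Marino and Xu [3] considered the same problem for a continuous pseudocontraction $T:C\to C$. Assuming $0\in C$, they proved in [3, Theorem 3.3] that the implicit algorithm

$$x_n=\beta_nx_{n-1}+(1-\alpha_n-\beta_n)Tx_n \tag{1.2}$$

converges strongly to the minimum-norm fixed point $x^*$ if $\alpha_n,\beta_n\to0$ and $\sum\alpha_n=\infty$. They also treated an explicit algorithm for strict pseudocontractions [3, Theorem 4.1]. An implicit path that does not need $0\in C$ was given in [4], and explicit algorithms for Lipschitz pseudocontractions were given in [4, 5]. These are convergence theorems without rates.

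For the residual $\|u_n-Su_n\|$ the best rate is known exactly. Sabach and Shtern [6] obtained the order $1/n$, and Lieder [7] found the sharp constant for (1.1). Kim [8] gave the corresponding implicit method. Park and Ryu [9] proved that no deterministic algorithm improves on these methods.

Less is known about $\|x_n-x^*\|$, the quantity with which [3] is concerned. A rate for it requires a further hypothesis, and the usual one is a Hölder error bound

$$\operatorname{dist}(x,Fix(T))\le\gamma\|x-Tx\|^\theta,\qquad 0<\theta\le1. \tag{1.3}$$

Pang [10] estimated the rate of Haugazeau's method under a linear error bound. Barros, Guigues, Behling and Santos [11] recently obtained the rate $n^{-\theta/(4-2\theta)}$ for Halpern iterations of projection-type operators, which need not be nonexpansive. For nonexpansive mappings, the order $n^{-\theta/2}$ follows by inserting the residual estimates of [6, 7] into the usual proof of convergence. All of these estimates concern particular algorithms.

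The aim of this paper is to find the best rate over all deterministic algorithms, together with its constant. We prove two results, stated precisely in Theorems 5.2 and 5.3. In both, $H$ is infinite-dimensional, $\|x^*\|\le D$, and (1.3) is assumed at points of small residual in a fixed ball about $x^*$.

First, for continuous pseudocontractions, the least worst-case value of $\|\hat x-x^*\|^2$ attainable by implicit steps of total size $\tau$ is asymptotic to

$$\frac{(1+\theta)^{1+\theta}\,\gamma D^{1+\theta}}{(4\tau)^{\theta}},\qquad \tau\to\infty. \tag{1.4}$$

The lower bound covers (1.2) with every choice of parameters, as well as adaptive methods. The upper bound is attained by an implicit algorithm that works on any $C$ and uses only $\theta$.

Second, for $\kappa$-strict pseudocontractions and $\theta<1$, the least worst-case value attainable with $N$ evaluations of $T$ is, under a nondegeneracy condition, asymptotic to

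$$\frac{(1+\theta)^{1+\theta}\,\gamma D^{1+\theta}}{(2(1-\kappa)N)^{\theta}},\qquad N\to\infty. \tag{1.5}$$

For $\theta=1$ we find the constant when $C=H$.

Both algorithms are instances of (1.1), so their strong convergence follows from [2]. What is new is the sharp rate and the matching lower bound. The weights that attain it are $\alpha_n=(1+\theta)/(2n)$. For $\theta<1$ they are asymptotically smaller than the weights of [7, 8, 9], and our proof does not estimate the residuals of the individual iterates. It applies (1.3) near averages of long blocks of iterates instead.

Section 2 collects definitions and lemmas. Sections 3 and 4 treat the implicit and the explicit algorithm, and Section 5 proves their optimality. Related quantitative results on Tikhonov regularization can be found in [12, 13, 14].

The following notation is used throughout:

- $Fix(T)$ is the fixed point set of $T$, and $x^*$ is its element of minimum norm;
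- $x_n\to x$ denotes convergence in norm;
- $f\sim g$ means that $f/g\to1$.

## 2. Preliminaries

A mapping $T:C\to C$ is called

- *a pseudocontraction* if $I-T$ is monotone, that is, $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$ for $x,y\in C$;
- *a $\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad x,y\in C.$$

Expanding the squares shows that the second property holds if and only if $\kappa I+(1-\kappa)T$ is nonexpansive. The metric projection $P_C$ is characterized by

$$P_Cu\in C,\qquad\langle u-P_Cu,\,y-P_Cu\rangle\le0,\quad y\in C. \tag{2.1}$$

Fix $D,\gamma,\rho>0$ and $0<\theta\le1$. We denote by $\mathcal P$ the class of all continuous pseudocontractions $T:C\to C$, on all nonempty closed convex sets $C\subset H$, such that

- $Fix(T)\ne\emptyset$ and $\|x^*\|\le D$;
- (1.3) holds for every $x\in C$ with $\|x-x^*\|\le2D$ and $\|x-Tx\|\le\rho$.

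**Lemma 2.1.** *Let $T:C\to C$ be a continuous pseudocontraction and $r>0$. For each $u\in H$ the equation*

$$x=P_C\Big[\frac{u+rTx}{1+r}\Big] \tag{2.2}$$

*has a unique solution $x=J_ru$. The mappings $J_r$ and $2J_r-I$ are nonexpansive, both have fixed point set $Fix(T)$, and*

$$r\|x-Tx\|\le\|u-x\|. \tag{2.3}$$

*Proof.* Let $N_C$ be the normal cone operator of $C$. The operator $I-T+N_C$ is maximal monotone by [15, Theorem 3]. By (2.1), equation (2.2) says that $x$ is the value at $u$ of its resolvent with parameter $r$. Existence, uniqueness and nonexpansiveness are therefore standard [16, Chapter 23]. Taking $y=Tx$ in (2.1) gives $r\|x-Tx\|^2\le\langle u-x,x-Tx\rangle$, which implies (2.3). Hence $Fix(J_r)\subset Fix(T)$, and the reverse inclusion is immediate from (2.2). ∎

We call the solution of (2.2) an *implicit step of size $r$*. For example, (1.2) is an implicit step of size $(1-\alpha_n-\beta_n)/(\alpha_n+\beta_n)$.

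**Lemma 2.2** ([2]; see [16, Theorem 30.1]). *Let $S:H\to H$ be nonexpansive with a fixed point. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Then, from any initial point, the sequence (1.1) converges strongly to $P_{Fix(S)}v$.*

The next lemma combines the averaging identity familiar from Baillon's ergodic theorem [17] with the Brøndsted–Rockafellar argument for monotone operators (cf. [18]).

**Lemma 2.3.** *Let $S:H\to H$ be nonexpansive, and let $\bar u=\sum\lambda_iu_i$ be a finite convex combination. Put*

$$\bar v=\sum_i\lambda_i(u_i-Su_i),\qquad \Theta=\sum_{i<j}\lambda_i\lambda_j\big(\|u_i-u_j\|^2-\|Su_i-Su_j\|^2\big).$$

*For every $\xi>0$ there is $w\in H$ with $\|w-\bar u\|\le\Theta/\xi$ and $\|w-Sw\|\le\|\bar v\|+\xi$.*

*Proof.* For every $w\in H$,

$$\sum_i\lambda_i\|w-u_i\|^2=\|w-\bar u\|^2+\sum_{i<j}\lambda_i\lambda_j\|u_i-u_j\|^2.$$

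Compare this with the same identity for $Sw$ and the points $Su_i$. With $e=w-Sw-\bar v$, we obtain

$$\|w-\bar u-e\|^2\le\|w-\bar u\|^2+\Theta.$$

Let $\Lambda=\Theta/\xi^2$, and let $w$ be the fixed point of the contraction $w\mapsto(\bar u+\Lambda\bar v+\Lambda Sw)/(1+\Lambda)$. Then $w-\bar u=-\Lambda e$, so $(1+2\Lambda)\|e\|^2\le\Lambda\xi^2$. Thus $\|e\|\le\xi$, and both assertions follow. ∎

**Lemma 2.4.** *Let $0<s<t$ and $p\ge1$. There is $\varphi\in(0,1)$ such that $z=(1-\varphi)t+\varphi s$ satisfies*

$$(s^{-p}-t^{-p})\,z^{p+1}\le4p\,\varphi(1-\varphi)(t-s).$$

*Proof.* Let $\ell$ be the tangent at $z$ to the convex function $f(y)=y^{(p+1)/2}$. The difference $\varphi\ell(s)-(1-\varphi)\ell(t)$ is continuous in $\varphi$, negative at $0$ and positive at $1$. Choose $\varphi$ so that it vanishes. Since $\ell$ is affine,

$$\varphi\ell(s)=(1-\varphi)\ell(t)=f(z)/2.$$

Hence $0<\ell\le f$ on $[s,t]$, and

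$$\frac{s^{-p}-t^{-p}}p=\int_s^t\frac{dy}{f(y)^2}\le\int_s^t\frac{dy}{\ell(y)^2}=\frac{t-s}{\ell(s)\ell(t)}=\frac{4\varphi(1-\varphi)(t-s)}{z^{p+1}}.\qquad∎$$

## 3. An Implicit Algorithm and Its Rate of Convergence

Let $T:C\to C$ be a continuous pseudocontraction; we do not assume $0\in C$. Fix a stepsize $r>0$, a number $a\in(\frac12,1]$ and a point $u_1\in H$. For $n\ge1$ define

$$\begin{cases}x_n=P_C\Big[\dfrac{u_n+rTx_n}{1+r}\Big],\\[3mm] u_{n+1}=\Big(1-\dfrac a{n+1}\Big)(2x_n-u_n).\end{cases} \tag{3.1}$$

**Remark 3.1.** By Lemma 2.1 the algorithm is well defined, and $(u_n)$ is the iteration (1.1) for $S=2J_r-I$ and $v=0$. For $a=1$ and $u_1=0$ it is the Halpern form of Kim's method [8, 9].

The rates of both algorithms in this paper come from the following estimate.

**Lemma 3.2.** *Let $S:H\to H$ be nonexpansive with $F=Fix(S)\neq\emptyset$, and let $x^*=P_F0$. Let $\frac12<a\le1$ and $u_n=(1-a/n)Su_{n-1}$ for $n\ge2$. Suppose that $\|x^*\|\le D$, $\|u_1-x^*\|\le D$, and*

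$$\operatorname{dist}(w,F)\le\mu\|w-Sw\|^\theta \tag{3.2}$$

*whenever $\|w-x^*\|\le2D$ and $\|w-Sw\|\le\rho$. Put $\chi=1$ if $\theta=1$, and $\chi=0$ otherwise. Then*

$$n^\theta\|u_n-x^*\|^2\le\frac{a^{1+\theta}}{2a-\theta}\,(2\mu-\chi)\,\|x^*\|^{1+\theta}+o(1), \tag{3.3}$$

*where $o(1)$ depends only on $a,D,\mu,\theta,\rho$. If (3.2) is assumed only in a neighbourhood of $x^*$, then (3.3) holds with an $o(1)$ that may also depend on $S$ and $u_1$.*

*Proof.* Let $K$ be the first term on the right of (3.3), and put

$$s=\|x^*\|,\qquad b=2a-\theta\in(0,2),\qquad U_k=u_k-x^*,\qquad Z_n=1+\max_{k\le n}k^\theta\|U_k\|^2.$$

Since

$$\|U_k\|\le(1-a/k)\|U_{k-1}\|+aD/k, \tag{3.4}$$

we have $\|U_k\|\le D$ for all $k$. Define

$$p_k=\frac{\Gamma(k+1)}{\Gamma(k+1-a)},\qquad\sigma_k=\frac a{k+1-a},\qquad\omega_k=\frac{2ap_k^2}k.$$

Then $p_k\sim k^a$, and

$$p_{k+1}=(1+\sigma_k)p_k,\qquad Su_k=(1+\sigma_k)u_{k+1}. \tag{3.5}$$

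The sequence $p_k/k$ is nonincreasing because $a\le1$. The sequence $\omega_k$ is eventually increasing, because $\omega_k/\omega_{k-1}=k(k-1)/(k-a)^2$ and $a>\frac12$.

Fix $\eta\in(0,\frac12)$. Below, $c$ denotes constants that depend only on $a,D,\mu,\theta,\rho$. The symbols $O$ and $o$, and the phrase "for large $n$", may depend on these parameters and on $\eta$.

For large $n$, put $L=\lfloor n^{1-\theta/3}\rfloor$ and choose $m\equiv n\pmod L$ with

$$\eta^{2/b}n\le m<\eta^{2/b}n+L.$$

Then $L=o(m)$, $m+L\le n$ and $m^b\sim\eta^2n^b$. By the definition of $Z_n$, and by (3.4) for $k=n+1$,

$$\max_{m\le k\le n+1}\|U_k\|=O(n^{-\theta/2})\sqrt{Z_n}. \tag{3.6}$$

First we derive an energy inequality. We have

$$p_kU_k+\frac{ap_k}k\,x^*=p_{k-1}(Su_{k-1}-x^*).$$

Taking squared norms, using nonexpansiveness and summing over $k$ gives

$$p_n^2\|U_n\|^2\le p_m^2\|U_m\|^2+\sum_{k=m+1}^n\omega_k\langle x^*,x^*-u_k\rangle-s^2\sum_{k=m+1}^n\Big(\frac{ap_k}k\Big)^2. \tag{3.7}$$

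Next we show that $S$ nearly preserves the distances between iterates whose indices differ by less than $L$. Put

$$\Delta_{ij}=\|u_i-u_j\|^2-\|Su_i-Su_j\|^2\ge0.$$

We claim that, for large $n$ and all $1\le l<L$,

$$\sum_{i=m+1}^{n-l}p_ip_{i+l}\Delta_{i,i+l}\le c\,\eta^2n^bZ_n. \tag{3.8}$$

Fix $l$, and set

$$G_i=p_ip_{i+l}\|u_i-u_{i+l}\|^2,\qquad R_i=(1+\sigma_i)\|u_{i+1}\|^2-s^2.$$

From (3.5) and the identity

$$\|\alpha x-\alpha'y\|^2=\alpha\alpha'\|x-y\|^2+(\alpha-\alpha')(\alpha\|x\|^2-\alpha'\|y\|^2)$$

we get

$$p_ip_{i+l}\Delta_{i,i+l}=G_i-G_{i+1}+\beta_i(R_{i+l}-R_i),$$

where

$$\beta_i=p_ip_{i+l}(\sigma_i-\sigma_{i+l})=al\,\frac{p_{i+1}}{i+1}\,\frac{p_{i+l+1}}{i+l+1}.$$

The terms $G_i-G_{i+1}$ sum to at most $G_{m+1}\le c\,m^bZ_n$. The numbers $\beta_i$ are positive and nonincreasing, and $\beta_{m+1}=O(Ln^{2a-2})$. Each partial sum of the differences $R_{i+l}-R_i$ reduces to at most $2l$ terms $\pm R_i$ with $m<i\le n$. By (3.6), each of these is $O(n^{-\theta/2})\sqrt{Z_n}$. Abel's inequality therefore gives

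$$\Big|\sum_{i=m+1}^{n-l}\beta_i(R_{i+l}-R_i)\Big|=O(L^2n^{2a-2-\theta/2})\sqrt{Z_n}=O(n^{b-\theta/6})\sqrt{Z_n}.$$

This proves (3.8).

We now estimate the middle term of (3.7). Divide $\{m+1,\dots,n\}$ into consecutive blocks $I=\{k+1,\dots,k+L\}$. On each block the numbers $i$, $p_i$ and $\omega_i$ vary by a factor $1+o(1)$, uniformly over the blocks. For a given block put

$$\Omega=\sum_{i\in I}\omega_i,\qquad\lambda_i=\omega_i/\Omega,$$

and let $\bar u,\bar v,\Theta$ be as in Lemma 2.3. By (3.5),

$$\bar v=\sum_{i\in I}\lambda_i(U_i-U_{i+1})-\sum_{i\in I}\lambda_i\sigma_iu_{i+1}.$$

For large $n$ the weights $\lambda_i$ are increasing and at most $2/L$. Summation by parts yields

$$\|\bar v\|\le\frac{as}k+\Big(\frac4L+\frac ak\Big)\max_{m\le i\le n+1}\|U_i\|\le\frac{as+o(1)\sqrt{Z_n}}k. \tag{3.9}$$

Take $\xi=\eta/k$. The first inequality in (3.9) and the bound $\|U_i\|\le D$ show that $\|\bar v\|+\xi\le\rho$ for large $n$. We claim that

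$$\operatorname{dist}(\bar u,F)\le\mu(\|\bar v\|+\xi)^\theta+\Theta/\xi. \tag{3.10}$$

This is clear if $\Theta/\xi\ge\|\bar u-x^*\|$. Otherwise, the point $w$ of Lemma 2.3 satisfies $\|w-x^*\|\le2\|\bar u-x^*\|\le2D$, and (3.10) follows from (3.2).

By (2.1), $\langle x^*,x^*-q\rangle\le0$ for $q\in F$. Hence $\langle x^*,x^*-\bar u\rangle\le s\operatorname{dist}(\bar u,F)$. Moreover, $k\,\Omega\lambda_i\lambda_j\le c\,p_ip_j/L$ for $i,j\in I$. Using (3.9), (3.10) and the subadditivity of $t\mapsto t^\theta$, we obtain

$$\sum_{i\in I}\omega_i\langle x^*,x^*-u_i\rangle\le s\mu\,\Omega k^{-\theta}\big((as)^\theta+\eta^\theta+o(1)Z_n\big)+\frac c{\eta L}\sum_{\substack{i,j\in I\\ i<j}}p_ip_j\Delta_{ij}.$$

The sum of $\Omega k^{-\theta}$ over the blocks is at most $(2a/b+o(1))n^b$. Since every $\Delta_{ij}$ is nonnegative, (3.8) shows that the last terms sum to at most $c\eta n^bZ_n$. Thus, for large $n$,

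$$\sum_{i=m+1}^n\omega_i\langle x^*,x^*-u_i\rangle\le\Big(\frac{2\mu(as)^{1+\theta}}b+c\eta^\theta Z_n\Big)n^b.$$

Finally we return to (3.7). The first term on its right is at most $c\eta^2n^bZ_n$. If $\theta<1$, we discard the last term. If $\theta=1$, then $b=2a-1$ and

$$\sum_{k=m+1}^n\Big(\frac{ap_k}k\Big)^2=\frac{a^2}b\big(1-\eta^2+o(1)\big)n^b.$$

In both cases there is $n_0(\eta)$ such that

$$n^\theta\|U_n\|^2\le K+c\eta^\theta Z_n,\qquad n\ge n_0(\eta). \tag{3.11}$$

Choose $\eta_0$ with $c\eta_0^\theta\le\frac12$. Then (3.11) and $\|U_k\|\le D$ give

$$Z_n\le1+n_0(\eta_0)^\theta D^2+|K|+\tfrac12Z_n.$$

So $Z_n$ is bounded in terms of $a,D,\mu,\theta,\rho$. As $\eta$ in (3.11) is arbitrary, (3.3) follows.

Condition (3.2) was used only at points $w$ with $\|w-x^*\|\le2\|\bar u-x^*\|$. Since $u_k\to x^*$ by Lemma 2.2, these points lie in any given neighbourhood of $x^*$ once $n$ is large. This proves the last assertion. ∎

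We can now give the rate of the implicit algorithm.

**Theorem 3.3.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $T:C\to C$ be a continuous pseudocontraction with $Fix(T)\ne\emptyset$. Then the sequence $(x_n)$ defined by (3.1) converges strongly to $x^*$. If (1.3) holds for all $x\in C$ near $x^*$, then*

$$\|x_n-x^*\|^2\le\Big(\frac{2a^{1+\theta}}{2a-\theta}\,\gamma\|x^*\|^{1+\theta}+o(1)\Big)(2rn)^{-\theta}. \tag{3.12}$$

*In particular, for $a=(1+\theta)/2$,*

$$\|x_n-x^*\|^2\le\frac{(1+\theta)^{1+\theta}\,\gamma\|x^*\|^{1+\theta}+o(1)}{(4rn)^\theta}. \tag{3.13}$$

*For $u_1=0$, the terms $o(1)$ are uniform over $T\in\mathcal P$.*

*Proof.* Put $S=2J_r-I$. By Lemmas 2.1 and 2.2, $\|x_n-x^*\|\le\|u_n-x^*\|\to0$.

Let $w\in H$, $x=J_rw$ and $t=\|w-Sw\|=2\|w-x\|$. Then $\|x-x^*\|\le\|w-x^*\|$, and $\|x-Tx\|\le t/(2r)$ by (2.3). Whenever (1.3) holds at $x$, it follows that

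$$\operatorname{dist}(w,Fix(T))\le\tfrac12t+\gamma(2r)^{-\theta}t^\theta.$$

If $\theta=1$, this is (3.2) with $2\mu-1=\gamma/r$. If $\theta<1$, it gives (3.2) with any $\mu>\gamma(2r)^{-\theta}$, provided $t$ is below a threshold depending only on $\mu,\gamma,r,\theta$. Apply Lemma 3.2, and in the second case let $\mu$ decrease to $\gamma(2r)^{-\theta}$. The local form of the lemma gives (3.12). For $T\in\mathcal P$ and $u_1=0$, its uniform form applies, with a residual threshold that is independent of $T$. ∎

**Remark 3.4.** Let $T\in\mathcal P$. A single long step $x=J_\tau0$ satisfies $\|x-x^*\|^2\le\langle x^*,x^*-x\rangle$ and $\|x-Tx\|\le D/\tau$. For $\tau\ge D/\rho$ this gives the familiar estimate $\|x-x^*\|^2\le\gamma D^{1+\theta}\tau^{-\theta}$. With $\tau=rn$, the bound (3.13) has the additional factor

$$k_\theta=\frac{(1+\theta)^{1+\theta}}{4^\theta}. \tag{3.14}$$

This factor is less than $1$ for $0<\theta<1$, since $\log k_\theta$ is strictly convex and vanishes at $0$ and $1$.

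##  4. An Explicit Algorithm and Its Rate of Convergence

For a strict pseudocontraction, Lemma 3.2 can be applied without solving any equation.

**Theorem 4.1.** *Let $T:C\to C$ be a $\kappa$-strict pseudocontraction with $Fix(T)\neq\emptyset$. Let $\frac12<a\le1$ and $x_1\in C$, and define*

$$x_{n+1}=P_C\Big[\Big(1-\frac a{n+1}\Big)\big(\kappa x_n+(1-\kappa)Tx_n\big)\Big]. \tag{4.1}$$

*Then $x_n\to x^*$. If (1.3) holds for all $x\in C$ near $x^*$, then*

$$n^\theta\|x_n-x^*\|^2\le\frac{a^{1+\theta}}{2a-\theta}\Big(\frac{2\gamma}{(1-\kappa)^\theta}+\iota\Big)\|x^*\|^{1+\theta}+o(1), \tag{4.2}$$

*where*

$$\iota=\begin{cases}0,&\theta<1,\\-1,&\theta=1,\ C=H,\\1,&\theta=1,\ C\ne H.\end{cases}$$

*For $x_1=P_C0$, the term $o(1)$ is uniform over the $\kappa$-strict pseudocontractions in $\mathcal P$.*

*Proof.* The mapping $S=(\kappa I+(1-\kappa)T)P_C$ is nonexpansive on $H$. It takes its values in $C$, so $Fix(S)=Fix(T)$. Put $u_1=x_1$ and $u_n=(1-a/n)Su_{n-1}$. Then $x_n=P_Cu_n$, and Lemma 2.2 gives $\|x_n-x^*\|\le\|u_n-x^*\|\to0$.

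For $w\in H$ and $y=P_Cw$ we have

$$w-Sw=(w-y)+(1-\kappa)(y-Ty).$$

By (2.1), the two summands have a nonnegative inner product. Each therefore has norm at most $t=\|w-Sw\|$. Also $\|y-x^*\|\le\|w-x^*\|$. Whenever (1.3) holds at $y$,

$$\operatorname{dist}(w,Fix(T))\le\|w-y\|+\gamma(1-\kappa)^{-\theta}t^\theta.$$

If $\theta<1$, this gives (3.2) for small $t$ with any $\mu>\gamma(1-\kappa)^{-\theta}$. If $\theta=1$, it gives (3.2) with $\mu=1+\gamma/(1-\kappa)$ in general, and with $\mu=\gamma/(1-\kappa)$ when $C=H$. Lemma 3.2 now applies as in the proof of Theorem 3.3. For the uniform statement, note that $\|P_C0-x^*\|\le D$. ∎

## 5. Lower Bounds and Optimality of Both Algorithms

In this section $H$ is infinite-dimensional, and $k_\theta$ is given by (3.14). We use the resisting oracle of Nemirovsky and Yudin [19], in which each answer reveals one new orthogonal direction. Park and Ryu [9] use the same device, with affine mappings, to bound the residual. Here we construct a nonlinear operator whose error bound does not deteriorate as the number of directions grows.

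**Lemma 5.1.** *Let $0<d<D$, $\gamma>0$ and $0<\theta\le1$. Consider a deterministic procedure that makes a bounded number of successive queries $(u_n,r_n)\in H\times(0,\infty)$ about a maximal monotone operator $M$, receives $(I+r_nM)^{-1}u_n$ after each query, and then outputs a point $\hat x$. There is such an $M$, with $F=M^{-1}0\ne\emptyset$, for which $x^*=P_F0$ has norm $D$,*

$$\operatorname{dist}(x,F)\le\min\Big\{\gamma\|g\|^\theta,\ \frac{D^2-d^2}d\Big\}\qquad\text{whenever }g\in Mx, \tag{5.1}$$

*and the run of the procedure on $M$ satisfies*

$$\|\hat x-x^*\|^2\ge\Big((D^2-d^2)^{-1/\theta}+(k_\theta\gamma d^{1+\theta})^{-1/\theta}\sum_nr_n\Big)^{-\theta}. \tag{5.2}$$

*Proof.* We first answer the queries, and afterwards define an operator consistent with the answers.

*The data attached to a query.* Put $p=1/\theta$, $K=k_\theta\gamma d^{1+\theta}$ and $E_0=D^2-d^2$. Choose a unit vector $e_0$, and set $f_0=0$ and $q_0=(d+E_0/d)e_0$.

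On receiving $(u_n,r_n)$, choose a unit vector $e_n$ orthogonal to $e_0,\dots,e_{n-1},u_1,\dots,u_n$. Define $E_n\in(0,E_{n-1})$ and $b_n$ by

$$E_n^{-p}=E_{n-1}^{-p}+K^{-p}r_n,\qquad b_n=\sqrt{E_{n-1}-E_n}. \tag{5.3}$$

Let $\varphi_n$ be given by Lemma 2.4 for $s=E_n$ and $t=E_{n-1}$. Define $\bar E_n$ and $t_n>0$ by

$$\bar E_n=(1-\varphi_n)E_{n-1}+\varphi_nE_n=(1+\theta)\gamma d\,t_n^\theta.$$

Since $K^{-p}\bar E_n^{p+1}=4\gamma t_n^{1+\theta}$, that lemma says that

$$r_n\theta\gamma t_n^{1+\theta}\le\varphi_n(1-\varphi_n)b_n^2. \tag{5.4}$$

Put

$$f_n=f_{n-1}+b_ne_n,\qquad q_n=(d+E_n/d)e_0+f_n,\qquad y_n=de_0+f_{n-1}+\varphi_nb_ne_n.$$

These points satisfy

$$y_n+(\bar E_n/d)e_0=(1-\varphi_n)q_{n-1}+\varphi_nq_n. \tag{5.5}$$

*A quadratic form.* Let $\pi$ be the measure on $(0,\infty]$ with density $\gamma\theta(1-\theta^2)s^{\theta-2}$ if $\theta<1$, and the mass $2\gamma$ at $\infty$ if $\theta=1$. Direct integration gives, for $t>0$,

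$$\int\min\{s,t\}\,d\pi(s)=(1+\theta)\gamma t^\theta,\qquad\frac12\int\min\{s,t\}^2\,d\pi(s)=\theta\gamma t^{1+\theta}. \tag{5.6}$$

Set

$$Q_{jl}=\frac12\int\min\{s,t_j\}\min\{s,t_l\}\,d\pi(s),\qquad Q(\lambda)=\sum_{j,l}Q_{jl}\lambda_j\lambda_l.$$

The form $Q$ is positive semidefinite, and all its coefficients are positive. We also use the triangular bilinear form

$$B(\lambda,\lambda')=\sum_j\Big(Q_{jj}\lambda_j+2\sum_{l>j}Q_{jl}\lambda_l\Big)\lambda'_j,$$

which satisfies $B(\lambda,\lambda)=Q(\lambda)$.

Suppose that $\lambda_j\ge0$, $\sum\lambda_j\le1$ and $\varepsilon>0$. The function $A(s)=\sum\lambda_j\min\{s,t_j\}$ satisfies $0\le A(s)\le s$. Consequently

$$\varepsilon A(s)-\tfrac12A(s)^2\le\int_0^s\max\{\varepsilon-t,0\}\,dt=\int_0^\varepsilon\min\{s,t\}\,dt.$$

Integrating with respect to $\pi$ and using (5.6), we obtain

$$\frac1d\sum_j\lambda_j\bar E_j-\frac{Q(\lambda)}\varepsilon\le\gamma\varepsilon^\theta. \tag{5.7}$$

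*Admissible pairs.* Let $\Sigma$ be the simplex of probability vectors $\zeta=(\lambda,\nu)$ indexed by a finite collection of the points $y_j$ and $q_j$. Coordinates outside the collection are taken to be zero. Write

$$z(\zeta)=\sum_j\lambda_jy_j+\sum_j\nu_jq_j.$$

Call $(x,g)\in H\times H$ *admissible for $\Sigma$* if there are $\zeta=(\lambda,\nu)\in\Sigma$ and $h\ge0$ such that

(a) $x=z(\zeta)+he_0$;

(b) $\varepsilon:=-\langle g,e_0\rangle\ge0$ and $\varepsilon h=Q(\lambda)$;

(c) $\zeta$ maximizes over $\Sigma$ the linear function
$$\zeta'=(\lambda',\nu')\longmapsto\langle g,z(\zeta')\rangle-B(\lambda,\lambda').$$

For every $u\in H$ and $r>0$ there is an admissible pair with $x+rg=u$. Indeed, given $\zeta$, let $h$ be the larger root of

$$h\big(h+\langle z(\zeta)-u,e_0\rangle\big)=rQ(\lambda).$$

Both factors on the left are then nonnegative. Define $x$ by (a) and put $g=(u-x)/r$. Then (b) holds, and the coefficient vector $V(\zeta)$ of the linear function in (c) depends continuously on $\zeta$. By Brouwer's theorem, $\zeta\mapsto P_\Sigma(\zeta+V(\zeta))$ has a fixed point. By (2.1), this point satisfies (c).

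*The answers and the operator.* Let $\Sigma_n$ be the simplex indexed by $y_1,\dots,y_n,q_0,\dots,q_{n-1}$. We answer the $n$th query with a point $x_n$ such that $(x_n,(u_n-x_n)/r_n)$ is admissible for $\Sigma_n$. This uses only data already chosen.

Suppose that the procedure outputs $\hat x$ after $N$ queries. Choose a unit vector $e_{N+1}$ orthogonal to $e_0,\dots,e_N,u_1,\dots,u_N,\hat x$, and set

$$E_{N+1}=0,\qquad x^*=q_{N+1}=de_0+f_N+\sqrt{E_N}\,e_{N+1}.$$

Let $\Sigma_*$ be the simplex indexed by $y_1,\dots,y_N,q_0,\dots,q_{N+1}$. The graph of $M$ is defined to be the set of pairs admissible for $\Sigma_*$.

To see that $M$ is monotone, take two such pairs and distinguish them by primes. Adding the inequalities given by (c), we get

$$\langle g-g',z(\zeta)-z(\zeta')\rangle\ge Q(\lambda-\lambda').$$

By (b), the arithmetic–geometric mean inequality and the triangle inequality for the seminorm $\sqrt Q$,

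$$\begin{aligned}(\varepsilon-\varepsilon')(h-h')&=Q(\lambda)+Q(\lambda')-\varepsilon h'-\varepsilon'h\\&\le\big(\sqrt{Q(\lambda)}-\sqrt{Q(\lambda')}\big)^2\le Q(\lambda-\lambda').\end{aligned}$$

Subtracting gives $\langle g-g',x-x'\rangle\ge0$. We have already shown that $I+rM$ is onto, so $M$ is maximal monotone.

*The zeros and the error bound.* If $\varepsilon=0$ in (b), then $Q(\lambda)=0$, and hence $\lambda=0$. Conversely, (b) and (c) hold whenever $g=0$ and $\lambda=0$. Therefore

$$F=\operatorname{conv}\{q_0,\dots,q_{N+1}\}+[0,\infty)e_0.$$

For every $j$ we have $\langle q_j,x^*\rangle=d^2+E_j+(E_0-E_j)=D^2$, and $\langle e_0,x^*\rangle>0$. It follows that $\|x^*\|=D$ and $x^*=P_F0$.

Let $g\in Mx$. By (a) and (5.5),

$$\operatorname{dist}(x,F)\le\max\Big\{0,\ \frac1d\sum_j\lambda_j\bar E_j-h\Big\}.$$

The right side is at most $E_0/d$, and it vanishes if $\varepsilon=0$. If $\varepsilon>0$, then (b) and (5.7) bound it by $\gamma\varepsilon^\theta\le\gamma\|g\|^\theta$. This proves (5.1).

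*Consistency of the answers.* Fix $n$, put $g=(u_n-x_n)/r_n$, and let $\zeta=(\lambda,\nu)\in\Sigma_n$ be the vector used in the $n$th answer. We must extend (c) from $\Sigma_n$ to $\Sigma_*$. Since $u_n$ is orthogonal to $e_n,\dots,e_{N+1}$,

$$\langle g,e_n\rangle=-\frac{\lambda_n\varphi_nb_n}{r_n},\qquad\langle g,e_i\rangle=0\quad(i>n).$$

Subtract the constant $\langle g,x^*\rangle$ from the function in (c), and evaluate it at the following vertices.

- At $y_j$ with $j>n$, its value is $0$, because $B$ is triangular and $\lambda_l=0$ for $l>n$.
- At $q_j$ with $j\ge n$, its value is $-\varepsilon E_j/d\le0$.
- At $y_n$, its value is
$$\lambda_n\Big(\frac{\varphi_n(1-\varphi_n)b_n^2}{r_n}-Q_{nn}\Big),$$
which is nonnegative by (5.4) and (5.6).

No vertex outside $\Sigma_n$ thus has a larger value than the vertex $y_n$ of $\Sigma_n$. Hence $g\in Mx_n$, that is, $x_n=(I+r_nM)^{-1}u_n$.

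The procedure therefore outputs $\hat x$ when it is run on $M$. Since $\hat x\perp e_{N+1}$, we have $\|\hat x-x^*\|^2\ge E_N$. By (5.3), this is (5.2). ∎

We now specify the competing algorithms. A *deterministic algorithm of total stepsize $\tau$* is given $C$ and the parameters of $\mathcal P$. It successively chooses pairs $(u_n,r_n)\in H\times[0,\infty)$ with $\sum r_n\le\tau$, and receives $J_{r_n}u_n$ and $TJ_{r_n}u_n$, where $J_0=P_C$. After at most $N$ queries it outputs a point $\hat x\in H$.

The choices and the output may depend arbitrarily on earlier answers, and $N$ may be any integer fixed by the algorithm. In particular, explicit evaluations of $T$ are free of charge. Some restriction on the stepsizes is needed, since by Remark 3.4 one sufficiently long step gives any prescribed accuracy.

Let $\mathcal I(\tau)$ be the infimum, over these algorithms, of $\sup_{T\in\mathcal P}\|\hat x-x^*\|^2$.

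**Theorem 5.2.** *Let $H$ be infinite-dimensional, $D,\gamma,\rho>0$ and $0<\theta\le1$. Then*

$$\mathcal I(\tau)\sim\frac{(1+\theta)^{1+\theta}\,\gamma D^{1+\theta}}{(4\tau)^\theta},\qquad\tau\to\infty.$$

*This value is attained asymptotically by (3.1) with $u_1=0$, $a=(1+\theta)/2$ and any fixed $r>0$. The lower bound already holds for Lipschitz pseudocontractions on $C=H$.*

*Proof.* The upper bound is (3.13) with $n=\lfloor\tau/r\rfloor$.

For the lower bound, fix an algorithm with at most $N$ queries. Let $0<d<D$, and take $\delta>0$ so small that $\gamma'=\gamma-\delta\rho^{1-\theta}>0$. To a maximal monotone operator $M$ associate

$$T=I-M_\delta,\qquad M_\delta=\delta^{-1}\big(I-(I+\delta M)^{-1}\big).$$

The Yosida approximation $M_\delta$ is monotone and Lipschitz. So $T$ is a Lipschitz pseudocontraction on $H$, with $Fix(T)=M^{-1}0$.

A query $(u,r)$ about $T$ can be answered from $v=(I+(r+\delta)M)^{-1}u$. Indeed, put $g=(u-v)/(r+\delta)$ and $x=v+\delta g$. Then $M_\delta x=g$ and $x+rg=u$, so $J_ru=x$ and $Tx=x-g$. The algorithm thus becomes a procedure as in Lemma 5.1, with total stepsize at most $\tau+N\delta$.

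Apply that lemma with $\gamma'$ in place of $\gamma$. If $t=\|x-Tx\|\le\rho$, then (5.1) at the point $(I+\delta M)^{-1}x$ gives

$$\operatorname{dist}(x,Fix(T))\le\delta t+\gamma't^\theta\le\gamma t^\theta.$$

Hence $T\in\mathcal P$. Use (5.2), let $\delta\to0$, and then take the infimum over all algorithms. This gives

$$\mathcal I(\tau)\ge\Big((D^2-d^2)^{-1/\theta}+(k_\theta\gamma d^{1+\theta})^{-1/\theta}\tau\Big)^{-\theta}.$$

Therefore $\liminf_{\tau\to\infty}\tau^\theta\mathcal I(\tau)\ge k_\theta\gamma d^{1+\theta}$. Letting $d\to D$ completes the proof. ∎

For the explicit problem, let $\mathcal E(N)$ be the infimum of the worst-case value of $\|\hat x-x^*\|^2$ over deterministic algorithms that evaluate $T$ at no more than $N$ points. The worst case is taken over the $\kappa$-strict pseudocontractions in $\mathcal P$. When $\theta=1$, we include only those defined on $C=H$. We assume the nondegeneracy condition

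$$\tfrac12(1-\kappa)\rho<\gamma\rho^\theta. \tag{5.8}$$

Every $\kappa$-strict pseudocontraction satisfies $\frac12(1-\kappa)\|x-Tx\|\le\operatorname{dist}(x,Fix(T))$. So (1.3) can hold at a point of residual $\rho$ only if (5.8) holds or is an equality. For $\theta<1$, condition (5.8) merely asks that $\rho$ be small enough.

**Theorem 5.3.** *Let $H$ be infinite-dimensional and $0\le\kappa<1$, and assume (5.8). Then, as $N\to\infty$,*

$$\mathcal E(N)\sim\begin{cases}\dfrac{(1+\theta)^{1+\theta}\,\gamma D^{1+\theta}}{(2(1-\kappa)N)^\theta},&0<\theta<1,\\[4mm]\Big(\dfrac{2\gamma}{1-\kappa}-1\Big)\dfrac{D^2}N,&\theta=1\ (\text{with }C=H).\end{cases}$$

*These values are attained asymptotically by (4.1) with $x_1=P_C0$ and $a=(1+\theta)/2$.*

*Proof.* The upper bounds follow from Theorem 4.1.

For the lower bounds, put $\alpha=(1-\kappa)/2$ and consider the mappings $T=I-\alpha^{-1}M_1$ on $H$, with $M$ maximal monotone. They are $\kappa$-strict pseudocontractions, because

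$$\kappa I+(1-\kappa)T=2(I+M)^{-1}-I$$

is nonexpansive. An evaluation of $T$ is equivalent to an evaluation of $(I+M)^{-1}$.

Apply Lemma 5.1 with all $r_n=1$ and a constant $\gamma'$ in place of $\gamma$. With $t=\|x-Tx\|$, inequality (5.1) gives

$$\operatorname{dist}(x,Fix(T))\le\alpha t+\min\Big\{\gamma'(\alpha t)^\theta,\ \frac{D^2-d^2}d\Big\}. \tag{5.9}$$

If $\theta=1$, take $\gamma'=\gamma/\alpha-1$, which is positive by (5.8). Then (5.9) shows that $T\in\mathcal P$.

If $\theta<1$, take any $0<\gamma'<\gamma\alpha^{-\theta}$. There is $t_0\in(0,\rho)$ such that $\alpha t+\gamma'(\alpha t)^\theta\le\gamma t^\theta$ on $[0,t_0]$. By (5.8), the function $\gamma t^\theta-\alpha t$ has a positive minimum on $[t_0,\rho]$. Thus (5.9) shows that $T\in\mathcal P$ whenever $d$ is close enough to $D$, independently of $N$ and of the algorithm.

In both cases (5.2) yields

$$\liminf_{N\to\infty}N^\theta\mathcal E(N)\ge k_\theta\gamma'd^{1+\theta}.$$

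Let $d\to D$ and, if $\theta<1$, let $\gamma'\to\gamma\alpha^{-\theta}$. ∎

**Remark 5.4.** If $\theta=1$ and all domains $C$ are admitted in the explicit problem, our results give the order $D^2/N$, with a constant between $\frac{2\gamma}{1-\kappa}-1$ and $\frac{2\gamma}{1-\kappa}+1$. We have not determined the constant in that case. We make no claim about randomized algorithms.
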